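# Two reclaimers and a prescribed order: strong NP-hardness just above half occupancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two reclaimers share a rail between two pads of length $L$ and must reclaim $n$ stockpiles in a prescribed order. Angelelli, Kalinowski, Kapoor and Savelsbergh conjectured that minimizing the makespan is polynomial when the stockpile positions are given, and is not strongly NP-hard when they have to be chosen. We show that both conjectures are false unless $\mathsf P=\mathsf{NP}$. Fix a rational ratio $s$ of travel speed to reclaim speed. If the positions have to be chosen and $s>1$, there is a sharp threshold at half occupancy: the problem is solvable in linear time for total stockpile length at most $L$, and is strongly NP-hard for total length at most $L+L^{\varepsilon}$, for every $\varepsilon>0$. If the positions are given and $s\geqslant1$, the problem is NP-hard and solvable in time $O(nL)$, and the exponent of $L$ is optimal under the Strong Exponential Time Hypothesis.

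**Keywords:** reclaimer scheduling, stockyard management, precedence constraints, strong NP-hardness, conditional lower bounds

## 1 Introduction

We investigate how far the results of Angelelli, Kalinowski, Kapoor and Savelsbergh [2] on reclaiming in a prescribed order can be improved. In their model, stockpiles lie on two pads of length $L$ and are reclaimed at speed 1. The reclaimers travel at speed $s\geqslant 1$ on a common rail and cannot pass each other. Write $P$ for the total length of the $n$ stockpiles.

For a single reclaimer, [2] gives linear-time algorithms when the positions are given, and also when they have to be chosen and $P\leqslant 3L/2$. For two reclaimers it leaves two gaps.

- With given positions and integer $s$, the problem is solved in time $O(nL^3)$ [2, Theorem 8]. A polynomial algorithm is conjectured to exist.
- With positioning decisions, the problem is shown to be NP-hard by a reduction from a variant of Partition, with $s=3$ and $P=3L/2$ [2, Theorem 12]. It is conjectured not to be strongly NP-hard.

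We refute both conjectures, assuming $\mathsf P\neq\mathsf{NP}$. Our main result concerns the second. For every fixed rational $s>1$ and every $\varepsilon>0$, the positioning problem is strongly NP-hard on instances with $P\leqslant L+L^\varepsilon$ (Theorem 4). On the other hand, it is solvable in linear time when $P\leqslant L$ (Theorem 3). So the largest constant $\rho$ for which all instances with $P\leqslant\rho L$ can be solved in polynomial, or even pseudo-polynomial, time is exactly 1. In our hard instances almost half of the yard is empty, feasibility is trivial, and the problem for one reclaimer is solved by the linear-time algorithm of [2].

For given positions and every fixed rational $s\geqslant1$, we prove NP-hardness even for unit stockpiles on one pad. We also reduce the exponent of $L$ in the running time from 3 to 1, and show that the Strong Exponential Time Hypothesis (SETH) forbids any further reduction (Theorems 1 and 2).

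Section 2 recalls the practical setting and Section 3 discusses related work. The model is stated in Section 4. Sections 5 and 6 treat the problem without and with positioning decisions, and Section 7 lists some open questions.

## 2 Background

At a cargo assembly terminal, a stockpile is built for each cargo of an arriving vessel. The planner chooses its place in the yard, and a reclaimer later removes it for loading. To keep the vessel balanced, its cargoes are loaded in a fixed sequence [2].

With such a sequence only one reclaimer works at a time. The second one is useful because it can travel to its next stockpile in the meantime. Ideally all travel is hidden in this way and the makespan equals $P$. Theorem 4 shows that it is already hard to decide whether this ideal can be met.

## 3 Literature Review

The closest work is [2], whose theorem numbers we quote from the arXiv version. Kalinowski, Kapoor and Savelsbergh [7] prove NP-completeness for a related variant and give a pseudo-polynomial algorithm for a given reclaiming sequence. Wang, Lu and Sitters [9] develop approximation algorithms for reclaimer scheduling, including a $3/2$-approximation for two reclaimers. For twin stacking cranes, Briskorn and Angeloudis [4] give a strongly polynomial algorithm when each crane's tasks and their sequence are known. We know of no earlier work that decides either conjecture above.

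If stockpiles shrink to points, the problem with given positions resembles the offline version of the time-optimal $k$-server problem of Frei, Komm, Stocker and Whittington [5]. Lomachenko [8] proves that this offline problem is strongly NP-hard on finite subsets of the line. That result needs unbounded $k$, since for fixed $k$ the problem on a finite metric is a shortest path problem of polynomial size. We have only two servers, moving continuously.

Several of our ingredients come from earlier work.

- Two reclaimers sweep a common stretch one after the other in the proof of [2, Theorem 2].
- Splitting the sequence at its median stockpile is the basis of [2, Theorem 11].
- In the proof of [2, Theorem 12], a reclaimer hurries home while the other one works, so that reclaim times become distances. We use the same effect to fix the positions of separators.
- Separators are a standard device in reductions from 3-Partition [6]. Repeating requests to force servers into place is equally standard for server problems; see, e.g., [5].

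Our conditional lower bound rests on the theorem of Abboud, Bringmann, Hermelin and Shabtay [1] on Subset Sum.

## 4 Problem Description

We use the model of [2] with two reclaimers and a precedence chain.

- There are two pads, each represented by $[0,L]$. Stockpile $j\in\{1,\dots,n\}$ has length $p_j$ and occupies an interval $[l_j,r_j]$ of that length on one pad. Stockpiles on the same pad have disjoint interiors. All lengths and all given positions are integers.
- The reclaimers $R_0$ and $R_1$ start and finish at their *homes* $0$ and $L$. Their positions $H_0(t)$ and $H_1(t)$ are continuous and piecewise linear, and satisfy $H_0(t)\leqslant H_1(t)$.
- A stockpile is reclaimed by one reclaimer, which traverses it at speed 1, in either direction and without interruption. At all other times a reclaimer is *empty*, and it either rests or travels at speed $s\geqslant1$.
- Stockpile $j+1$ cannot be started before stockpile $j$ is finished.

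The objective is to minimize the makespan $C$, the time at which all stockpiles are reclaimed and both reclaimers are home. With $P=p_1+\dots+p_n$ we always have $C\geqslant P$.

The model is invariant under exchanging the pads, and under reflecting $[0,L]$ while exchanging the reclaimers. Running a schedule backwards gives a schedule for the reversed order. Our lower bounds remain valid if an empty reclaimer may use any speed up to $s$, and if chosen positions may be real. The placements we construct are integral.

## 5 Reclaimer Scheduling Without Positioning Decisions

### 5.1 Point requests

We begin with an auxiliary problem. Two servers $R_0,R_1$ move on $[0,\Lambda]$ at speed at most 1. They start and finish at $0$ and $\Lambda$, respectively, and do not pass each other. Integer requests $z_1,\dots,z_n$ must be served at times $t_1\leqslant\dots\leqslant t_n$, and a request is served instantly by a server located at it. We call a solution a *point schedule*.

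Let positive integers $a_1,\dots,a_m$ with sum $2B$ be an instance of Partition. Put
$$h=4B,\qquad c_i=2ih,\qquad \Lambda=(2m+2)h,\qquad r=3m+4,\qquad T=3(\Lambda-h)+2B .$$
The request sequence has three parts:

1. the *opening* $0,h,0,\dots,h,0$, with $2r+1$ requests;
2. for $i=1,\dots,m$, the *cluster* $c_i+2a_i,\ c_i+a_i,\ c_i$;
3. the *closing* $\Lambda,\Lambda-h,\Lambda,\dots,\Lambda-h,\Lambda$, with $2r+1$ requests.

Thus $n=15m+18$.

**Lemma 1.** *For a YES-instance of Partition there is a point schedule of makespan $T$ in which the servers only rest or move at speed 1. For a NO-instance every point schedule has makespan at least $T+2$.*

*Proof.* Suppose that $\sum_{i\in I}a_i=B$. Then $a_i\leqslant B$ for all $i$. First $R_1$ moves to $h$ while $R_0$ rests, and the whole opening is served at time $\Lambda-h$. Let $\theta$ denote the time elapsed since then. Both servers now move right, with the following exceptions.

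- For $i\in I$, server $R_1$ serves $c_i+2a_i$ in passing. Server $R_0$ serves $c_i+a_i$, goes back to serve $c_i$, and continues.
- For $i\notin I$, server $R_1$ serves $c_i+2a_i$, goes back to serve $c_i+a_i$, and continues. Server $R_0$ serves $c_i$ in passing.

Each server loses $2B$ time units in total. Throughout this sweep we therefore have
$$\theta-2B\leqslant H_0\leqslant\theta,\qquad \theta+2B\leqslant H_1\leqslant\theta+4B,$$
so the servers do not pass each other. In cluster $i$, server $R_1$ serves its requests at times $\theta\in[c_i-4B,c_i]$, and $R_0$ serves its requests at times $\theta\in[c_i,c_i+3B]$. Since $c_{i+1}=c_i+8B$, the order is respected. At $\theta=\Lambda-h+2B$ the servers are at $\Lambda-h$ and $\Lambda$ and serve the closing. Then $R_0$ goes home, arriving at time $T$.

Conversely, consider a point schedule of makespan $C<T+2$, and note that $T+2\leqslant3\Lambda$. Serving the first $2r$ requests with $R_0$ alone takes time at least $(2r-1)h>3\Lambda$. So $R_1$ serves one of them, which happens at a point in $[0,h]$ and hence not before time $\Lambda-h$. The last request of the opening is served no earlier, and at that moment $R_0$ is at $0$, whichever server serves it.

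Symmetrically, after the last cluster and no later than time $C-(\Lambda-h)$, there is a moment with $H_0\geqslant\Lambda-h$ and a moment with $H_1=\Lambda$. Thus each server advances at least $\Lambda-h$ to the right in a time interval that has length at most $C-2(\Lambda-h)$ and contains the service times of all clusters.

Let $I_k$ be the set of clusters in which $R_k$ serves at least two requests. The sets $I_0$ and $I_1$ partition $\{1,\dots,m\}$. While cluster $i\in I_k$ is being served, $R_k$ moves at least $a_i$ to the left. Hence
$$C\geqslant 3(\Lambda-h)+2\sum_{i\in I_k}a_i\qquad(k=0,1).$$
Since $C<T+2$, both sums are at most $B$. So both equal $B$. ∎

### 5.2 Lower bounds

We replace the requests by unit stockpiles on pad 1. Let $M$ be a positive integer and $L=M\Lambda+n$. Sort the requests by position, breaking ties arbitrarily, and let $\pi(j)$ be the rank of request $j$. Stockpile $j$ occupies
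$$[\,Mz_j+\pi(j)-1,\ Mz_j+\pi(j)\,].$$
These intervals have disjoint interiors.

**Lemma 2.** *A reclaimer schedule of makespan $C$ yields a point schedule of makespan $sC/M$. A point schedule of makespan $T$, in which the servers only rest or move at speed 1, yields a reclaimer schedule of makespan at most $MT/s+7n^2$.*

*Proof.* Let $M\varphi(x)$ be the length of the part of $[0,x]$ that is not covered by stockpiles. The map $\varphi$ is nondecreasing and $1/M$-Lipschitz. It sends $0$ to $0$, $L$ to $\Lambda$, and all of stockpile $j$ to $z_j$. Applying $\varphi$ to both trajectories and multiplying times by $s/M$ proves the first statement.

For the second, multiply positions by $M$ and times by $M/s$. Let $R_1$ travel from $L$ to $M\Lambda$ beforehand and back afterwards. When request $j$ is served, interrupt the schedule. The serving reclaimer travels from $Mz_j$ to stockpile $j$, reclaims it and returns, staying in $[Mz_j,Mz_j+n]$. If this reclaimer is $R_0$, then $R_1$ moves $n$ units to the right before the excursion and moves back after it. Each interruption takes at most $1+4n/s\leqslant5n$, so the total added time is at most $5n^2+2n\leqslant7n^2$. ∎

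We use the following result [1]: *assuming SETH, for every $\varepsilon>0$ there is $\delta_0>0$ such that Subset Sum with $m$ items and target $t$ cannot be solved in time $O(2^{\delta_0m}t^{1-\varepsilon})$.*

**Theorem 1.** *Fix a rational $s\geqslant1$. Scheduling two reclaimers with given positions and a given order is NP-hard, even if all stockpiles have length 1 and lie on one pad. Assuming SETH, for every $\varepsilon\in(0,1)$ there is $\delta>0$ such that this special case cannot be solved in time $O(2^{\delta n}L^{1-\varepsilon})$.*

*Proof.* Take $M=4\lceil s\rceil n^2$. By Lemmas 1 and 2, a YES-instance of Partition gives an optimal makespan of at most $MT/s+7n^2$. A NO-instance gives at least $M(T+2)/s\geqslant MT/s+8n^2$. This proves NP-hardness, with $n=15m+18$ and $L=O(m^3B)$.

Now consider a Subset Sum instance with target $t$ and $m$ items of total size $S$. We may assume that each item is at most $t$. Adding an item $|S-2t|$, if this number is nonzero, gives an equivalent Partition instance with $B\leqslant mt$. The resulting scheduling instance has $n\leqslant15m+33$ and $L=O(m^4t)$. An algorithm as in the statement, with $\delta=\delta_0/16$, would therefore contradict the result of [1]. ∎

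### 5.3 A matching algorithm

The exponent in Theorem 1 is attained by evaluating the recursion of [2] more carefully.

**Theorem 2.** *For fixed rational $s\geqslant1$, an optimal schedule for two reclaimers with given positions and a given order can be computed in time $O(nL)$.*

*Proof.* Multiply all lengths by the denominator of $s$, so that every $sp_j$ is an integer. By [2, proof of Theorem 8 and Remark 1], the optimal makespan is $f(0,0,L)$, where $f$ is defined as follows for integers $0\leqslant x_0\leqslant x_1\leqslant L$. We have $f(n,x_0,x_1)=\max\{x_0,L-x_1\}/s$, and for $j<n$,
$$f(j,x_0,x_1)=\min_{k,\,(e,e')}\Big(t+\min f(j+1,x_0',x_1')\Big),\qquad t=\frac{|x_k-e|}{s}+p_{j+1}.$$
The outer minimum is over $k\in\{0,1\}$ and the two orderings $(e,e')$ of the endpoints of stockpile $j+1$. In the inner minimum $x_k'=e'$, and $x'_{1-k}$ ranges over the integers in $[0,L]$ with $|x'_{1-k}-x_{1-k}|\leqslant st$ and $x_0'\leqslant x_1'$.

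For $j\geqslant1$ the recursion only uses states in which $x_0$ or $x_1$ is an endpoint of stockpile $j$. These form four arrays of length at most $L+1$. Each inner minimum is taken over a contiguous range of one such array. After linear-time preprocessing, a range minimum can be found in constant time [3]. So each of the $n$ stages takes time $O(L)$. ∎

## 6 Reclaimer Scheduling With Positioning Decisions

### 6.1 Pads at most half full

Let $k$ be the least index with $p_1+\dots+p_k\geqslant P/2$, and put
$$\alpha=\sum_{j<k}p_j,\qquad \beta=\sum_{j>k}p_j .$$
Then $\alpha,\beta\leqslant P/2$, and consequently $|\alpha-\beta|\leqslant p_k$.

**Theorem 3.** *If $s\geqslant1$ and $P\leqslant L$, then the optimal makespan for two reclaimers with positioning decisions and a given order is*
$$\max\{P,\ \min\{\alpha,\beta\}+(1+1/s)p_k\}.\tag{1}$$
*Optimal positions and an optimal schedule can be found in time $O(n)$.*

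*Proof.* One endpoint of stockpile $k$ is at distance at least $p_k$ from the home of its reclaimer. If reclaiming starts there, then $C\geqslant p_k/s+p_k+\beta$. If it ends there, then $C\geqslant\alpha+p_k+p_k/s$. So (1) is a lower bound for every instance.

By time reversal we may assume $\alpha\leqslant\beta$. Reclaimer $R_0$ rests until time $\alpha$, reclaims stockpile $k$ at $[0,p_k]$ on pad 1, and goes home.

Reclaimer $R_1$ first reclaims stockpiles $1,\dots,k-1$, placed consecutively from right to left in $[L-\alpha,L]$ on pad 1. It then travels to $L-\beta$, which takes time $(\beta-\alpha)/s\leqslant p_k$. From time $\alpha+p_k$ it reclaims stockpiles $k+1,\dots,n$, placed consecutively from left to right in $[L-\beta,L]$ on pad 2.

Since $p_k+\beta\leqslant L$, the placement is feasible and $H_0\leqslant p_k\leqslant L-\beta\leqslant H_1$ at all times. The makespan equals (1). ∎

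### 6.2 Pads slightly more than half full

**Theorem 4.** *Fix a rational $s>1$ and $\varepsilon>0$. For two reclaimers with positioning decisions and a given order, it is strongly NP-hard to decide whether makespan $P$ can be achieved, even on feasible instances with $P\leqslant L+L^\varepsilon$.*

The idea is as follows. A very long first stockpile takes $R_0$ so far from home that it can afford little further reclaiming. Together with a very long last stockpile, it also confines $R_1$ to a short window on one pad. In a first phase, $R_1$ must cross the window at full speed, and this fixes the positions of some small separators. In a second phase, it has time to move freely, but its stockpiles must fit between the separators.

We reduce from 3-Partition, which is strongly NP-complete [6]. Given positive integers $B,a_1,\dots,a_{3m}$ with $\sum a_i=mB$ and $B/4<a_i<B/2$, the question is whether the $a_i$ can be split into $m$ triples of sum $B$.

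Write $s=u/v$ with integers $u>v\geqslant1$. After scaling, we may assume that $B$ and all $a_i$ are multiples of $uv(m+2)$. Define, in this order,
$$
\begin{aligned}
&\sigma=(m+1)v,\qquad w=mB+\sigma,\qquad K=(m+1)B,\qquad \tau=(3m+1)K+mB,\\
&D=2s\tau,\qquad F=4u\tau,\qquad U=2F,\qquad Q=\frac{D+mB+F}{s}+(3m+1)K,\\
&\Delta=D+Q+U+F+w,\qquad Z=v\Delta^{\lceil1/\varepsilon\rceil},\\
&G=Q+s(U+F+w+Z),\qquad L=G+Z-D .
\end{aligned}
$$
All of these are integers, bounded by a polynomial in $m$ and $B$. We use $G,U,F,Z$ also as names for four stockpiles of these lengths. The stockpiles, in reclaim order, are listed below.

| Part | Lengths |
|---|---|
| two stockpiles | $G,\ U$ |
| Phase 1 | $D/s,\ v,\ B/s,\ v,\ B/s,\ \dots,\ v,\ B/s,\ v,\ F/s$ |
| one stockpile | $F$ |
| Phase 2 | $K,\ a_1,\ K,\ a_2,\ \dots,\ K,\ a_{3m},\ K$ |
| one stockpile | $Z$ |

Phase 1 contains $m+1$ *separators* of length $v$, with $m$ stockpiles of length $B/s$ between them. The stockpiles of lengths $a_i$ are the *items*. All other stockpiles in the two phases are *clocks*.

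The clocks have total length $Q$, the separators $\sigma$, and the items $mB$. Phase 1 has total length $\sigma+(D+mB+F)/s$, and Phase 2 has total length $\tau$. Hence
$$P=G+Q+U+F+w+Z=L+\Delta .$$
As $\Delta\leqslant Z^\varepsilon\leqslant L^\varepsilon$, we have $P\leqslant L+L^\varepsilon$. The instance is feasible because $G\leqslant L$ and $P-G=\Delta-D+Z\leqslant L$.

We need the following relations:
$$G=Q+s(P-G-Q),\tag{2}$$
$$s\sigma<B,\qquad w\leqslant mB+s\sigma<K,\tag{3}$$
$$Q<F<Z,\qquad s\tau<D,\qquad s\tau<F,\qquad D+w+F\leqslant U .\tag{4}$$
Equation (2) is the definition of $G$, and (3) follows from $s\sigma=(m+1)u$. For (4), note that
$$Q<2\tau+4v\tau+\tau<4u\tau=F\qquad\text{and}\qquad D+w\leqslant2u\tau+\tau\leqslant F.$$
Finally, put $x=L-Z=G-D$ and $x'=x-w-F$.

```
       0                                           G              L
pad 1  |==================== G ====================|== U ==|......|
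pad 2  |.. clocks ..|==== F ====| window |========== Z ===========|
       0            x'         x-w       x                        L
```

*Figure 1: The placement for a YES-instance (not to scale). The window holds the separators and the items.*

*Proof of Theorem 4.* We show that makespan $P$ can be achieved if and only if the 3-Partition instance is a YES-instance.

Suppose first that it is a YES-instance. On pad 1, place $G$ at $[0,G]$ and $U$ at $[G,G+U]$. This fits because $L-G=Z-D\geqslant U$. On pad 2, place $Z$ at $[x,L]$ and $F$ at $[x',x-w]$. Fill $[x-w,x]$ from right to left with the separators, in their reclaim order, and put one triple of items between each two consecutive separators (Figure 1). Every stockpile will be started at the moment its predecessor is finished.

Reclaimer $R_0$ reclaims $G$ from left to right and then moves left without stopping. It reclaims each clock when that clock is due, and otherwise travels at speed $s$. We place each clock on pad 2, on the interval that $R_0$ traverses during its time slot. By (2), $R_0$ arrives home at time $P$. When $U$ is finished, $R_0$ is at $G-sU$, which is at most $x'$ by (4). So the clocks lie in $[0,x']$, and the placement is feasible. It is integral because the stockpiles after $G$ that are not clocks have lengths divisible by $v$.

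Reclaimer $R_1$ proceeds as follows.

- While $G$ is reclaimed, it travels to $G+U$, a distance of at most $Z\leqslant G$, and waits. It then reclaims $U$ from right to left.
- Throughout Phase 1 it moves left, reclaiming the separators and travelling at speed $s$ during the clocks. This takes it from $G$ to $x'$.
- It reclaims $F$ from left to right.
- During each clock of Phase 2 it travels to the next item, which it then reclaims. During the last clock it travels to $x$. There is enough time because $w<K$.
- It reclaims $Z$ from left to right and arrives home at time $P$.

Until $U$ is finished we have $H_0\leqslant G\leqslant H_1$, and afterwards $H_0\leqslant x'\leqslant H_1$. So the schedule is feasible and has makespan $P$.

Conversely, consider any placement and schedule with makespan $P$. Then $G$ starts at time 0, each further stockpile starts when its predecessor ends, and $Z$ ends at time $P$. In particular, $G$ starts at the home of its reclaimer. By symmetry we may assume that $G$ lies at $[0,G]$ on pad 1 and is reclaimed by $R_0$ from left to right.

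**Claim 1.** *After $G$, reclaimer $R_0$ reclaims a total length of at most $Q$. In particular, $F$ and $Z$ are reclaimed by $R_1$.*

Suppose that $R_0$ reclaims a total length $q$ after $G$. It must cover the distance $G$ in time $P-G$, so $G\leqslant q+s(P-G-q)$. Comparing with (2) and using $s>1$ gives $q\leqslant Q$. The second statement follows from (4).

**Claim 2.** *Stockpile $Z$ lies at $[x,L]$ on pad 2 and is started at $x$. Every stockpile other than $G$ and $Z$ lies in $[0,x]$ on pad 2 or in $[G,L]$ on pad 1. When Phase 1 begins, $H_1\geqslant G$.*

Since $Z$ ends at time $P$, it ends at the home of $R_1$. So it occupies $[x,L]$ and is reclaimed from left to right. As $x<G$, it cannot lie on pad 1. This gives the first two statements. When $U$ starts we have $H_1\geqslant H_0=G>x$, so $U$ lies in $[G,L]$. When $U$ ends, its reclaimer is therefore at a position at least $G$, and hence so is $R_1$.

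**Claim 3.** *Stockpile $F$ lies at $[y-F,y]$ on pad 2, for some $y\leqslant x$, and is reclaimed from left to right. Every stockpile that $R_1$ reclaims in Phase 2 lies in the window $[y,x]$ on pad 2.*

Phase 2 lasts for time $\tau$ and ends with $R_1$ at $x$. So from the end of $F$ until the end of Phase 2, $R_1$ stays in $[x-s\tau,x+s\tau]$. By (4), $x+s\tau<G$. Claim 2 now shows that $F$, and the stockpiles that $R_1$ reclaims in Phase 2, lie in $[0,x]$ on pad 2.

Write $[y-F,y]$ for the position of $F$. By (4) we have $y-F<x-s\tau$. Hence $R_1$ cannot finish $F$ at its left end, and it cannot reach anything to the left of $F$ during Phase 2. The claim follows.

For the remaining claims we introduce three quantities. Let $A$ and $b$ be the total lengths reclaimed by $R_1$ in Phases 1 and 2, respectively. Let $a$ be the total length of those Phase 1 stockpiles of $R_1$ that lie in the window. By Claim 3,
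$$a+b\leqslant x-y .$$

In Phase 1, $R_1$ moves from a position at least $G$ to $y-F$, so it crosses the open interval $J=(y-F,G)$ from right to left. By Claims 2 and 3, every Phase 1 stockpile that meets $J$ lies in the window. Consequently, $R_1$ must cross a part of $J$ of total length
$$F+(x-y)+D-a\ \geqslant\ F+b+D\tag{5}$$
leftwards while empty.

**Claim 4.** *In the two phases, $R_1$ reclaims exactly the separators and the items.*

By (5) and the duration of Phase 1,
$$A+\frac{F+b+D}{s}\leqslant\sigma+\frac{D+mB+F}{s},$$
that is,
$$sA+b\leqslant s\sigma+mB.\tag{6}$$
The two phases have total length $Q+\sigma+mB$, so Claim 1 gives
$$A+b\geqslant\sigma+mB.\tag{7}$$
Subtracting (7) from (6) and using $s>1$, we obtain $A\leqslant\sigma$. Moreover, (6) and (3) give $b<K$. So $R_1$ reclaims no clock in Phase 2, and $b\leqslant mB$.

Now (7) forces $A=\sigma$ and $b=mB$. Every clock of Phase 1 has length at least $B/s$, which exceeds $\sigma$ by (3). The claim follows.

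**Claim 5.** *The window has length $w$, and the separators divide its remaining space into $m$ intervals of length $B$.*

By Claim 4, $R_1$ is empty in Phase 1 precisely during the clocks, for a total time of $(D+mB+F)/s$. Since $b=mB$, this is only just enough for the crossing in (5). Therefore equality holds in (5), and during every clock of Phase 1, $R_1$ moves left at speed $s$ within the closure of $J$.

Each separator is immediately preceded and followed by a clock. So both of its endpoints lie in the closure of $J$, and it lies in the window. Thus $a=\sigma$, and equality in (5) gives $x-y=\sigma+mB=w$.

The net displacement of $R_1$ in Phase 1 is now at least $D+w+F$ to the left. The total distance it covers in this phase is $(D+mB+F)+\sigma$, which is the same number. Hence $R_1$ starts at $G$ and moves left throughout. The first clock takes it to $x$, and each clock of length $B/s$ takes it a distance $B$ from one separator to the next. This proves the claim.

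By Claims 3 and 4, all items lie in the window. Their total length is $mB$, so they fill each of the $m$ intervals of Claim 5 exactly. Since $B/4<a_i<B/2$, each interval holds three items. Hence the 3-Partition instance is a YES-instance. ∎

**Remark 1.** The assumption $s>1$ in Theorem 4 is necessary unless $\mathsf P=\mathsf{NP}$. For $s=1$, the bound (1) can be attained in linear time on every feasible instance with $P\leqslant4L/3$.

To see this, assume $\alpha\leqslant\beta$. The construction for Theorem 3 works whenever $p_k+\beta\leqslant L$. Otherwise $\alpha<L/3$ and $\beta\leqslant2L/3$, so $\alpha+\beta<L$. In that case let $R_1$ reclaim stockpiles $1,\dots,k-1$ from right to left in $[L-\alpha,L]$ on pad 2 and go straight home.

Meanwhile $R_0$ travels to $y=\max\{0,\beta-p_k\}\leqslant\alpha$. From time $\alpha$ it reclaims stockpile $k$ at $[y,y+p_k]$ on pad 1. It then moves to $\beta$ and reclaims the remaining stockpiles from right to left in $[0,\beta]$ on pad 2.

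Up to time $\alpha$ we have $H_0\leqslant\beta\leqslant L-\alpha\leqslant H_1$. Afterwards $R_1$ moves right at full speed until it is home, so the reclaimers do not pass each other. The makespan is $\alpha+p_k+\max\{p_k,\beta\}$, which equals (1).

## 7 Final Remarks

Unless $\mathsf P=\mathsf{NP}$, neither of the two improvements conjectured in [2] for two reclaimers and a prescribed order is possible. With given positions, pseudo-polynomial time is needed, and under SETH the best exponent of $L$ is 1. With positioning decisions and $s>1$, even pseudo-polynomial time is ruled out just above half occupancy. The conjectures of [2] for an arbitrary reclaim order are outside the scope of this paper. We leave two questions open.

1. For $s=1$, is the positioning problem strongly NP-hard, and if so, from what occupancy? By Remark 1, hardness requires $P>4L/3$.
2. For given positions, Theorem 1 does not exclude a running time close to $n+L$. Can the product $nL$ in Theorem 2 be avoided?
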